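\documentclass{svproc}
\usepackage{amsmath,amssymb}

\newcommand{\At}{\mathsf{At}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dc}[1]{\widetilde{#1}}
\newcommand{\co}[1]{\overline{#1}}

\begin{document}
\mainmatter
\title{Which Answer Set Programs Are\\ Definition Completions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Answer Set Programs Are Definition Completions?}
\institute{}
\maketitle

\begin{abstract}
The definition completion of Dietz Saldanha and Fandinno translates programs under the Weak Completion Semantics (WCS) into answer set programs with strong negation. We determine the image of this translation, up to strong equivalence, among finite propositional programs with literal heads and without default negation. A program lies in the image exactly when its closed interpretations are the prefixed points of a monotone operator on consistent interpretations. Hidden atoms do not enlarge the image. Membership is decidable in polynomial time if every body is at most one literal, and it is NP-complete for conjunctive bodies, already with two literals. For nested bodies, which the translation itself produces, it is NEXP-complete. This holds even if the input is a definition completion together with a single fact. Consequently, unlike for several familiar classes of answer set programs, no closure condition testable in coNP describes the image.
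\end{abstract}

\section{Introduction}

The Weak Completion Semantics (WCS)~\cite{hk09} grew out of the analysis by Stenning and van Lambalgen~\cite{svl08} of experiments on conditional reasoning, such as Byrne's suppression task~\cite{byrne89}. Dietz Saldanha and Fandinno~\cite{df19} embedded it into Answer Set Programming (ASP). Their \emph{definition completion} $\dc\PP$ of a WCS program $\PP$ derives the strong negation of a defined atom once all its bodies are false. They proved that the answer set of $\dc\PP$ is the WCS model of $\PP$, and they proposed to use $\dc\PP$ together with other ASP rules.

This leads to the question of which answer set programs behave like a definition completion whatever rules are added to them. Consider two premises in the style of the suppression task:
\begin{align}
&\textit{If an essay is due, then she works late in the library.} \tag{$\ell\leftarrow e$}\\
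&\textit{If the library is closed, then she does not work late there.} \tag{$\neg\ell\leftarrow c$}
\end{align}
Each rule on its own is strongly equivalent to a definition completion. The two together are not, because $e$ and $c$ may both hold and then support opposite conclusions. Suppose now that a third premise is given:
\begin{align}
&\textit{If an essay is due, then the library is not closed.} \tag{$\neg c\leftarrow e$}
\end{align}
The two offending rules are still there. Nevertheless, the three rules are strongly equivalent to the definition completion of
\begin{equation}\label{eq:intro}
\ell\leftarrow e\wedge\neg c \qquad\qquad \ell\leftarrow\ell\wedge\neg c \qquad\qquad c\leftarrow c\wedge\neg e .
\end{equation}
Adding $c\leftarrow\neg\ell$ destroys the property again, and then adding $\neg e\leftarrow c$ restores it. Thus the property cannot be read off from pairs of rules.

We answer the question for finite propositional programs whose heads are literals and which contain no default negation. Theorem~\ref{th:image} characterizes the programs that are strongly equivalent to the definition completion of a WCS program, and shows that hidden atoms make no difference. Recognizing them is polynomial for bodies with at most one literal (Theorem~\ref{th:unary}), NP-complete for conjunctive bodies (Theorem~\ref{th:np}) and NEXP-complete for nested bodies (Theorem~\ref{th:nexp}). The last result is the main one. It holds already for inputs $\dc\PP\cup\{t\}$, that is, for deciding whether a WCS theory can absorb one observation.

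Questions of this kind are known as \emph{recasting} problems~\cite{efptw13}, and they are typically answered by closure conditions. For instance, a disjunctive program is strongly equivalent to a normal one iff its SE-models are closed under here-intersection, which can be tested in coNP~\cite{eftw04}. Here-union plays a similar role for dual-normal programs~\cite{ftw15}. We show unconditionally that no coNP criterion exists for definition completions. Our characterization is closer in spirit to work on realizability in abstract dialectical frameworks~\cite{puehrer15,lps16}, where a function on interpretations serves as a witness and is guessed by the decision procedure. In our setting the resulting nondeterministic exponential bound has a matching hardness result. To our knowledge, the image of the definition completion has not been studied before.

Sections~\ref{sec:prelim} and~\ref{sec:lp} fix the notation and recall the two semantics. Section~\ref{sec:image} contains the characterization, and Section~\ref{sec:recog} the complexity results. The library example is taken up again in both.

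\section{Preliminaries}\label{sec:prelim}

All sets of atoms and all programs in this paper are finite. Hardness refers to polynomial-time many-one reductions.

\subsection{Syntax and Three-valued Semantics}

\emph{Formulas} are built from atoms, $\top$ and $\bot$ with $\wedge$, $\vee$ and strong negation $\neg$. The \emph{literals} over an atom $A$ are $A$ and $\neg A$. We write $\co L$ for the complement of a literal $L$, and $\co B=\{\co L\mid L\in B\}$ for a set $B$ of literals. Such a set is \emph{consistent} if it contains no complementary pair. Two sets of literals are \emph{compatible} if their union is consistent, and one \emph{meets} the other if they have a common element.

An \emph{interpretation} is a consistent set of literals, and $\Int(S)$ is the set of interpretations over the atoms in $S$. By $I|_S$ we denote the set of literals of $I$ over $S$. We call $I$ \emph{total on} $S$ if it contains a literal over each atom of $S$. An atom $A$ is true in $I$ if $A\in I$, false if $\neg A\in I$, and unknown otherwise. The connectives $\wedge$ and $\vee$ are minimum and maximum for false $<$ unknown $<$ true, and $\neg$ exchanges true and false. The distributive and De Morgan laws preserve all three values. We write $I\models\varphi$ if $\varphi$ is true in $I$. Truth is \emph{persistent}: $I\models\varphi$ and $I\subseteq J$ imply $J\models\varphi$.

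A set $B$ of literals also stands for its conjunction, which is $\top$ if $B$ is empty. For consistent $B$, we have $I\models B$ iff $B\subseteq I$, and $I\models\neg B$ iff $I$ and $B$ are incompatible.

\subsection{Operators}

An \emph{operator} is a $\subseteq$-monotone map $F\colon\Int(S)\to\Int(S')$. It is essential that its values are consistent. If $I$ and $J$ are compatible, then both $F(I)$ and $F(J)$ are contained in $F(I\cup J)$. Hence,
\begin{equation}\label{eq:compat}
L\in F(I)\ \text{ and }\ \co L\in F(J)\quad\text{imply that $I$ and $J$ are incompatible.}
\end{equation}
Let $S=S'$. An interpretation $I$ with $F(I)\subseteq I$ is a \emph{prefixed point}. Iterating $F$ from $\emptyset$ leads to the least fixed point, which is contained in every prefixed point.

We will often take this fixed point on some of the atoms only, as in Beki\'c's elimination of variables~\cite{bekic84}. For $Y\subseteq S$ and $I\in\Int(S\setminus Y)$, let $\sat^F_Y(I)$ be the least fixed point of the operator $J\mapsto F(I\cup J)|_Y$ on $\Int(Y)$.

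\begin{lemma}\label{lem:sat}
Given an operator $F$ on $\Int(S)$ and $Y\subseteq S$, the following hold:
\begin{enumerate}
\item $F(I\cup\sat^F_Y(I))|_Y=\sat^F_Y(I)$;
\item if $J\in\Int(Y)$ and $F(I\cup J)|_Y\subseteq J$, then $\sat^F_Y(I)\subseteq J$;
\item $\sat^F_Y$ is an operator from $\Int(S\setminus Y)$ to $\Int(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two items are properties of the least fixed point. For the third, let $I\subseteq I'$ and $J=\sat^F_Y(I')$. Then $F(I\cup J)|_Y\subseteq F(I'\cup J)|_Y=J$, so the second item applies.\qed
\end{proof}

\section{Logic Programming}\label{sec:lp}

A \emph{basic program} over a set $\At$ of atoms is a set of rules $L\leftarrow\varphi$, where the head $L$ is a literal and the body $\varphi$ is a formula.\footnote{In~\cite{df19}, such programs are called basic normal nested programs.} It is \emph{flat} if each body is a consistent set of literals, and its \emph{width} is then the largest size of a body. A \emph{fact} $L\leftarrow\top$ is written $L$, so that an interpretation can be read as a set of facts. A basic program is \emph{wc-normal} if each head is an atom and each body is $\bot$ or a conjunction of literals. This conjunction may be empty and need not be consistent. The wc-normal programs are the WCS programs of the introduction.

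\subsection{Answer Set Semantics}

An interpretation $I$ is \emph{closed} under a basic program $\QQ$ if it contains the head of each rule whose body is true in $I$. Let $\Cl(\QQ)\subseteq\Int(\At)$ be the set of closed interpretations. By persistence, the intersection of two closed interpretations is closed. So $\Cl(\QQ)$ is either empty or has a least element, the \emph{answer set} of $\QQ$. In particular,
\begin{equation}\label{eq:facts}
I\in\Cl(\QQ)\quad\text{iff}\quad I\text{ is the answer set of }\QQ\cup I .
\end{equation}

Programs $\QQ$ and $\QQ'$ are \emph{strongly equivalent}~\cite{lpv01} if $\QQ\cup\RR$ and $\QQ'\cup\RR$ have the same answer sets for every program $\RR$. Here $\RR$ may use further atoms, disjunctive heads and default negation. For such programs, $I$ is an answer set if it is a minimal closed interpretation of the reduct with respect to $I$~\cite{ltt99,df19}. All we need about the reduct is that, apart from moving $\neg$ inwards, it only replaces subformulas that begin with default negation. The next proposition is standard, compare~\cite{efw07}.

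\begin{proposition}\label{prop:se}
Given basic programs $\QQ$ and $\QQ'$ over $\At$, they are strongly equivalent iff $\Cl(\QQ)=\Cl(\QQ')$.
\end{proposition}
\begin{proof}
The direction from left to right follows from~\eqref{eq:facts}. For the converse, note that being closed under $\QQ$ or $\QQ'$ depends only on the restriction of an interpretation to $\At$. Hence, the reducts of $\QQ\cup\RR$ and $\QQ'\cup\RR$ with respect to any $I$ have the same closed interpretations.\qed
\end{proof}

\subsection{Weak Completion Semantics}

Let $\PP$ be wc-normal. An atom $A$ is \emph{defined} if it is the head of a rule of $\PP$. In that case $\delta_A$ denotes the disjunction of its bodies. The models of the \emph{weak completion} of $\PP$ are the interpretations in which every defined atom $A$ has the same value as $\delta_A$. There is a least one, the \emph{wc-model}, and it is the least fixed point of the following operator~\cite{hk09,svl08}:
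\[
\Phi_\PP(I)=\{A\mid A\text{ is defined},\ I\models\delta_A\}\cup\{\neg A\mid A\text{ is defined},\ I\models\neg\delta_A\}.
\]
The \emph{definition completion}~\cite{df19} of $\PP$ is the basic program
\[
\dc\PP=\PP\cup\{\neg A\leftarrow\neg\delta_A\mid A\text{ is defined}\}.
\]
Theorem~2 of~\cite{df19} states that the answer set of $\dc\PP$ is the wc-model of $\PP$. For strong equivalence, all closed interpretations matter. By the definitions,
\begin{equation}\label{eq:phi}
I\in\Cl(\dc\PP)\quad\text{iff}\quad\Phi_\PP(I)\subseteq I .
\end{equation}

\section{The Image of the Definition Completion}\label{sec:image}

\begin{definition}
A basic program is \emph{wc-definable} if it is strongly equivalent to $\dc\PP$ for some wc-normal program $\PP$.
\end{definition}

The restriction to wc-normal programs is the one made in Theorem~2 of~\cite{df19}.\footnote{The completion is also defined there for programs with negated heads. For these our question is trivial. After replacing each rule $L\leftarrow\varphi$ by $L\leftarrow\varphi\vee L$, the completion only adds rules whose body entails their head.} We will describe wc-definability by one semantic and one syntactic notion.

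\begin{definition}
A \emph{generator} of a basic program $\QQ$ over $\At$ is an operator on $\Int(\At)$ whose set of prefixed points is $\Cl(\QQ)$. A flat program is \emph{clash-free} if any two of its rules with complementary heads have incompatible bodies.
\end{definition}

A program may have many generators, but some of their values are forced.

\begin{lemma}\label{lem:force}
Given a generator $F$ of $\QQ$, if the interpretation $I\cup\{L\}$ is closed under $\QQ$ and $I$ is not, then $L\in F(I)$.
\end{lemma}
\begin{proof}
We have $F(I)\subseteq F(I\cup\{L\})\subseteq I\cup\{L\}$ and $F(I)\not\subseteq I$.\qed
\end{proof}

\begin{example}\label{ex:lib}
Let $\QQ_1=\{\ell\leftarrow e,\ \neg\ell\leftarrow c\}$. By Lemma~\ref{lem:force}, a generator $F$ would satisfy $\ell\in F(\{e\})$ and $\neg\ell\in F(\{c\})$. This contradicts~\eqref{eq:compat}, so there is none. In contrast, $\QQ_2=\QQ_1\cup\{\neg c\leftarrow e\}$ has the same closed interpretations as the clash-free program $\{\neg c\leftarrow e,\ \ell\leftarrow e\wedge\neg c,\ \neg\ell\leftarrow c\}$. The conclusion $\ell$ is postponed until the reason for $\neg\ell$ has been refuted.
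\end{example}

To turn a clash-free program into a definition completion, we borrow the form of Reiter's successor state axioms~\cite{reiter91}.

\begin{lemma}\label{lem:reiter}
Given a clash-free program $\RR$ over $\At$, there is a wc-normal program $\PP$ over $\At$ with $\Cl(\dc\PP)=\Cl(\RR)$.
\end{lemma}
\begin{proof}
Let $\gamma_L$ be the disjunction of the bodies of $L$ in $\RR$, or $\bot$ if there are none. For each $A\in\At$, bring
\[
\gamma_A\vee(A\wedge\neg\gamma_{\neg A})
\]
into disjunctive normal form by the distributive and De Morgan laws, keeping inconsistent conjunctions. Let $\PP$ contain $A\leftarrow\bot$ and a rule $A\leftarrow B$ for each disjunct $B$. Then $\delta_A$ always has the value of the displayed formula.

The formula $A\wedge\neg\gamma_{\neg A}$ is true only if $A$ is. So $A\leftarrow\delta_A$ and $A\leftarrow\gamma_A$ have the same closed interpretations. Next, $\neg\delta_A$ has the value of $\neg\gamma_A\wedge(\neg A\vee\gamma_{\neg A})$. So $\neg A\leftarrow\neg\delta_A$ and $\neg A\leftarrow\neg\gamma_A\wedge\gamma_{\neg A}$ have the same closed interpretations. Finally, if $I\models\gamma_{\neg A}$, then $I$ is incompatible with every body of $A$ in $\RR$, because $\RR$ is clash-free. Hence, $I\models\neg\gamma_A$, and the conjunct $\neg\gamma_A$ can be dropped.\qed
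\end{proof}

\begin{theorem}\label{th:image}
Given a basic program $\QQ$ over $\At$, the following statements are equivalent:
\begin{enumerate}
\item $\QQ$ is wc-definable.
\item There is a wc-normal program $\PP$, possibly with further atoms, such that for every $O\in\Int(\At)$ the answer sets of $\QQ\cup O$ are exactly the restrictions to $\At$ of the answer sets of $\dc\PP\cup O$.
\item $\QQ$ has a generator.
\item $\Cl(\QQ)=\Cl(\RR)$ for some clash-free program $\RR$ over $\At$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement~1 implies statement~2 by the definition of strong equivalence.

Assume statement~2, and let $Y$ be the set of further atoms. Write $H=\sat^{\Phi_\PP}_Y$ and define $F(I)=\Phi_\PP(I\cup H(I))|_{\At}$. By Lemma~\ref{lem:sat}, this is an operator on $\Int(\At)$. If $F(I)\subseteq I$, then $I\cup H(I)$ is a prefixed point of $\Phi_\PP$. By~\eqref{eq:phi}, the program $\dc\PP\cup I$ then has an answer set between $I$ and $I\cup H(I)$. Its restriction to $\At$ is $I$, so $I\in\Cl(\QQ)$ by~\eqref{eq:facts}. Conversely, let $I\in\Cl(\QQ)$. Then $\dc\PP\cup I$ has an answer set $I\cup J$ with $J\in\Int(Y)$. Lemma~\ref{lem:sat} gives $H(I)\subseteq J$, and thus $F(I)\subseteq\Phi_\PP(I\cup J)|_{\At}\subseteq I$. Hence, $F$ is a generator.

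Given a generator $F$, let $\RR=\{L\leftarrow B\mid B\in\Int(\At),\ L\in F(B)\}$. This program is clash-free by~\eqref{eq:compat}. By monotonicity, $I$ is closed under it iff $F(I)\subseteq I$. So statement~3 implies statement~4.

Statement~4 implies statement~1 by Lemma~\ref{lem:reiter} and Proposition~\ref{prop:se}.\qed
\end{proof}

\begin{example}[Ex.~\ref{ex:lib} continued]
The program $\QQ_1$ is not wc-definable, and hidden atoms do not help. For $\QQ_2$, the construction of Lemma~\ref{lem:reiter} yields the rules in~\eqref{eq:intro}, after redundant rules are removed.
\end{example}

Of particular interest are programs $\dc\PP\cup O$, where $O$ is a set of facts. Here the facts act as observations. They do not overwrite the definitions of $\PP$, as a fact added before the completion would, and so they may contradict them. Call $\PP$ \emph{acyclic} if its atoms can be ordered so that, in each rule, the body atoms precede the head. An acyclic program absorbs every set of observations that is classically consistent with its weak completion.

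\begin{proposition}\label{prop:acyclic}
Given an acyclic wc-normal program $\PP$ over $\At$ and $O\in\Int(\At)$, if some $M\in\Cl(\dc\PP\cup O)$ is total on $\At$, then $\dc\PP\cup O$ is wc-definable.
\end{proposition}
\begin{proof}
Let $\QQ=\dc\PP\cup O$. Let $U$ be the set of undefined atoms and $Z$ the set of atoms that do not occur in $O$. Call $I$ \emph{doomed} if no member of $\Cl(\QQ)$ contains it. Define
\[
F(I)=O\ \cup\ \Phi_\PP(I)|_Z\ \cup\ \begin{cases}M|_U&\text{if $I$ is doomed,}\\ \emptyset&\text{otherwise.}\end{cases}
\]
The first and third parts lie in $M$, and the second shares no atom with them. So $F$ is an operator. If $I\in\Cl(\QQ)$, then $I$ is not doomed and $F(I)\subseteq I$.

Conversely, let $F(I)\subseteq I$, and suppose that $I$ is doomed. Then $I$ agrees with $M$ on $U$ and outside $Z$. By induction along the order, it also agrees with $M$ on each defined $A\in Z$. Indeed, $\delta_A$ has the same classical value in $I$ and in $M$, and both contain the corresponding literal over $A$. Thus $I=M$, which is not doomed, a contradiction. Hence, $I\subseteq J$ for some $J\in\Cl(\QQ)$. Then $\Phi_\PP(I)\subseteq J$ is compatible with $O$, so $\Phi_\PP(I)\subseteq O\cup\Phi_\PP(I)|_Z\subseteq I$. This shows that $I\in\Cl(\QQ)$, so $F$ is a generator.\qed
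\end{proof}

\section{Recognizing Definition Completions}\label{sec:recog}

We now determine the complexity of wc-definability, for increasingly general bodies. Theorem~\ref{th:image} will be used without further mention.

\subsection{Bodies with One Literal}

Assume first that every body of $\QQ$ is exactly one literal. Let $r(K)$ be the set of literals obtained from the literal $K$ by forward chaining with $\QQ$, including $K$ itself. Then $I$ is closed iff $r(K)\subseteq I$ for all $K\in I$. Call $K$ \emph{viable} if $r(K)$ is consistent.

A \emph{fork} is a triple $(K,L,M)$ of literals over three different atoms such that $K$ and $L$ are viable, $M\in r(K)$ and $\co M\in r(L)$. A \emph{schedule} assigns to each viable $K$ a linear order $<_K$ on $r(K)$ with least element $K$. It \emph{resolves} the fork $(K,L,M)$ if
\[
\co L<_K M\qquad\text{or}\qquad\co K<_L\co M .
\]
Here $\co L<_K M$ includes the claim that $\co L\in r(K)$, and similarly for the other inequality. Note that $(L,K,\co M)$ is a fork as well, with the same condition.

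\begin{lemma}\label{lem:schedule}
Given a basic program $\QQ$ in which every body is one literal, $\QQ$ is wc-definable iff some schedule resolves all forks.
\end{lemma}
\begin{proof}
Given such a schedule, let $\RR$ consist of the rules
\begin{align*}
M&\leftarrow\{N\mid N<_K M\}&&\text{for viable $K$ and $M\in r(K)\setminus\{K\}$,}\\
\co K&\leftarrow K&&\text{for $K$ not viable.}
\end{align*}
An interpretation is closed under $\RR$ iff each of its literals $K$ is viable and it contains $r(K)$. So $\Cl(\RR)=\Cl(\QQ)$.

The heads of the first kind are viable. Hence, the only rule whose head can be complementary to that of a rule $\co K\leftarrow K$ of the second kind is $K\leftarrow\co K$, and their bodies are incompatible. Now take rules of the first kind with heads $M\in r(K)\setminus\{K\}$ and $\co M\in r(L)\setminus\{L\}$. Their bodies contain $K$ and $L$, respectively. If $L=\co K$, they are incompatible. Otherwise, viability implies that $(K,L,M)$ is a fork. As it is resolved, the first body contains $\co L$ or the second contains $\co K$. Thus $\RR$ is clash-free.

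Conversely, let $F$ be a generator and $K$ be viable. If $K\in I\subsetneq r(K)$, then $I$ is not closed, so $F(I)\not\subseteq I$, while $F(I)\subseteq F(r(K))\subseteq r(K)$. We can therefore order $r(K)$, starting with $K$, so that each later $M$ belongs to $F(\{N\mid N<_KM\})$. Suppose that this schedule does not resolve a fork $(K,L,M)$, and take $M$ to be $<_K$-least for the given $K$ and $L$. By~\eqref{eq:compat}, there is a literal $N$ with $N<_KM$ and $\co N<_L\co M$. If $N=K$ or $\co N=L$, the fork is resolved. Otherwise, $(K,L,N)$ is a fork, again by viability. It is resolved by the choice of $M$, and then so is $(K,L,M)$ by transitivity. Both cases are contradictory.\qed
\end{proof}

The search for a schedule can be replaced by a test on single forks.

\begin{proposition}\label{prop:forks}
Given a basic program $\QQ$ in which every body is one literal, $\QQ$ is wc-definable iff every fork $(K,L,M)$ satisfies the following two conditions:
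\begin{enumerate}
\item $\co L\in r(K)$ or $\co K\in r(L)$;
\item if $L\in r(\co M)$, then $\co K\in r(L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a schedule that resolves all forks. The first condition is immediate. Suppose that $L\in r(\co M)$ and $\co K\notin r(L)$. Then $\co L<_KM$ and $r(\co M)=r(L)$. So $(K,\co M,\co L)$ is a fork. As $\co K\notin r(\co M)$, it can only be resolved by $M<_K\co L$, a contradiction.

Conversely, assume both conditions, and place the atoms on a circle. For viable $K$, list the literals $N\in r(K)\setminus\{K\}$ by decreasing size of $r(\co N)$. Break ties by the order in which their atoms are met when walking clockwise from the atom of $K$. Putting $K$ first gives a schedule.

Let $(K,L,M)$ be a fork. By symmetry and the first condition, we may assume $\co L\in r(K)$. We have $r(\co M)\subseteq r(L)$. If this inclusion is proper, then $\co L<_KM$. Otherwise, $L\in r(\co M)$, and the second condition gives $\co K\in r(L)$. We also have $r(M)\subseteq r(K)$. If this inclusion is proper, then $\co K<_L\co M$. In the remaining case, both comparisons are ties. If the three atoms lie clockwise in the order of $K,L,M$, then $\co L<_KM$. If they lie in the order of $K,M,L$, then $\co K<_L\co M$. So the fork is resolved, and Lemma~\ref{lem:schedule} applies.\qed
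\end{proof}

In particular, both conditions hold if $\QQ$ contains the contrapositive $\co L\leftarrow\co M$ of each of its rules $M\leftarrow L$.

\begin{example}[Ex.~\ref{ex:lib} continued]
In $\QQ_1$, the fork $(e,c,\ell)$ violates the first condition, and $\QQ_2$ repairs this. In $\QQ_3=\QQ_2\cup\{c\leftarrow\neg\ell\}$, the same fork violates the second condition. In $\QQ_3\cup\{\neg e\leftarrow c\}$, the forks are $(e,c,\ell)$, $(e,\neg\ell,\neg c)$ and their mirror images, and both conditions hold.
\end{example}

\begin{theorem}\label{th:unary}
For flat programs of width at most one, wc-definability is decidable in polynomial time.
\end{theorem}
\begin{proof}
The conditions of Proposition~\ref{prop:forks} can be tested in polynomial time, so it remains to remove the facts. Let $O$ be obtained from $\emptyset$ by forward chaining with $\QQ$. If $O$ is inconsistent, then $\Cl(\QQ)=\emptyset$, and $\QQ$ has no generator because every operator on $\Int(\At)$ has a fixed point.

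Otherwise, let $Z$ be the set of atoms that do not occur in $O$. Let $\QQ_0$ contain the rules of $\QQ$ that are entirely over $Z$. In addition, let it contain $\co L\leftarrow L$ for each rule $M\leftarrow L$ of $\QQ$ with $L$ over $Z$ and $\co M\in O$. Then $\QQ_0$ is a program over $Z$ without facts, and $\Cl(\QQ)=\{O\cup I\mid I\in\Cl(\QQ_0)\}$.

If $F_0$ generates $\QQ_0$, then $I\mapsto O\cup F_0(I|_Z)$ generates $\QQ$. If $F$ generates $\QQ$, then $O$ is its least fixed point. So $F(O\cup I)=O\cup F(O\cup I)|_Z$ for $I\in\Int(Z)$, and $I\mapsto F(O\cup I)|_Z$ generates $\QQ_0$.\qed
\end{proof}

\subsection{Conjunctive Bodies}

A flat program needs only a small part of its generator.

\begin{lemma}\label{lem:short}
Given a wc-definable flat program $\QQ$ with $k$ rules over $n$ atoms, there is a clash-free program $\RR$ with at most $k(n+1)$ rules and $\Cl(\RR)=\Cl(\QQ)$.
\end{lemma}
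\begin{proof}
Let $F$ be a generator. For each rule $L\leftarrow B$ of $\QQ$, put $B_0=B$. As long as $B_i$ is consistent and not closed under $\QQ$, choose $K_i\in F(B_i)\setminus B_i$, add the rule $K_i\leftarrow B_i$ to $\RR$, and put $B_{i+1}=B_i\cup\{K_i\}$. This stops after at most $n+1$ steps.

The program $\RR$ is clash-free by~\eqref{eq:compat}, and every prefixed point of $F$ is closed under it. Conversely, let $I\in\Cl(\RR)$, and let $L\leftarrow B$ be a rule of $\QQ$ with $B\subseteq I$. Then $I$ contains all sets $B_i$ built for this rule. The last one is therefore consistent, hence closed under $\QQ$, and so it contains $L$.\qed
\end{proof}

The source of hardness is the following. If $I$ has no closed extension, a generator is free to draw conclusions from $I$ that $\QQ$ never draws. It may have to draw the right ones before it can contradict $I$ without violating~\eqref{eq:compat}.

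\begin{theorem}\label{th:np}
For flat programs, wc-definability is NP-complete. It is NP-hard already for width two.
\end{theorem}
\begin{proof}
For membership, guess $\RR$ as in Lemma~\ref{lem:short} and check that it is clash-free. The inclusion $\Cl(\RR)\subseteq\Cl(\QQ)$ holds iff, for each rule $L\leftarrow B$ of $\QQ$, forward chaining from $B$ with $\RR$ produces $L$ or a complementary pair. The other inclusion is tested in the same way.

For hardness, take a set of clauses over atoms $Y$, each consisting of three literals over different atoms. Split each clause as $p\cup\{K\}$ with $|p|=2$. Take new atoms $z$, $w$, $w'$, and one new atom $u_p$ for each pair $p$ that occurs. Let $\QQ$ consist of
\[
w\leftarrow w'\qquad\qquad w'\leftarrow w\qquad\qquad\neg z\leftarrow z\wedge w
\]
and, for each clause $p\cup\{K\}$, of the rules
\[
u_p\leftarrow\co p\qquad\qquad z\leftarrow u_p\wedge\co K .
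\]

Suppose that $\beta\in\Int(Y)$ meets all clauses. Put $\gamma=\{\neg u_p\mid\beta\text{ meets }p\}$. Replace $\neg z\leftarrow z\wedge w$ by the rules
\begin{gather*}
L\leftarrow\{z,w\}\quad(L\in\beta),\qquad\qquad L\leftarrow\{z,w\}\cup\beta\quad(L\in\gamma),\\
\neg z\leftarrow\{z,w\}\cup\beta\cup\gamma .
\end{gather*}
Like the old rule, they exclude exactly the interpretations that contain $z$ and $w$. Complementary heads occur only over the atoms $u_p$ and $z$. The body of $\neg u_p$ meets $p$. The body of $\neg z$ contains $\neg u_p$ or $K$ for every clause $p\cup\{K\}$. So the new program is clash-free, and $\QQ$ is wc-definable.

Conversely, let $F$ be a generator. The interpretations $\{w,w'\}$, $\co p\cup\{u_p\}$ and $\{u_p,\co K,z\}$ are closed. For each clause $p\cup\{K\}$, Lemma~\ref{lem:force} therefore gives
\[
w\in F(\{w'\}),\qquad w'\in F(\{w\}),\qquad u_p\in F(\co p),\qquad z\in F(\{u_p,\co K\}).
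\]
Let $Z$ consist of $Y$ and all atoms $u_p$, and put $I=\{z,w,w'\}\cup\sat^F_Z(\{z,w,w'\})$. As $I$ is not closed, there is a literal in $F(I)\setminus I$. It is not over $Z$, because $F(I)|_Z=I|_Z$. It is neither $\neg w$ nor $\neg w'$, because $w,w'\in F(I)$. So it is $\neg z$. By~\eqref{eq:compat}, $I$ contains $K$ or $\neg u_p$ for each clause $p\cup\{K\}$. In the second case $\neg u_p\in F(I)$, so $I$ meets $p$, again by~\eqref{eq:compat}. Hence, $I|_Y$ meets all clauses, and they are satisfiable.\qed
\end{proof}

\subsection{A Definition Completion and One Fact}

The rules added by the definition completion have nested bodies, and Lemma~\ref{lem:short} does not apply to them. Such a body can say that all atoms of a set $D$ are known. We will use this to make a generator commit itself to certain conclusions as soon as $D$ is known. By monotonicity, these conclusions cannot be revised when further atoms become known. This is the behaviour of a Henkin quantifier.

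A \emph{dependency quantified Boolean formula} $\Psi$ consists of a set $X$ of universal atoms, existential atoms $y_1,\dots,y_k$ with dependency sets $E_1,\dots,E_k\subseteq X$, and a set of clauses over these atoms. It is \emph{true} if there are functions $f_i$, from the total interpretations of $E_i$ to $\{y_i,\neg y_i\}$, such that
\[
\alpha\cup\{f_1(\alpha|_{E_1}),\dots,f_k(\alpha|_{E_k})\}
\]
meets all clauses for every total $\alpha\in\Int(X)$. Deciding truth is NEXP-complete~\cite{pra01}.\footnote{An arbitrary matrix is put into clausal form in the usual way, with new existential atoms that depend on all of $X$.} We may assume that $k\ge1$, that there is at least one clause, and that no clause contains a complementary pair.

Let us first restate truth in terms of operators. Take new atoms $\hat y_i$, and let $Y=\{y_1,\hat y_1,\dots,y_k,\hat y_k\}$. Let $(D_1,C_1),\dots,(D_m,C_m)$ list the pairs
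\[
(E_i,\{y_i,\hat y_i\}),\qquad\quad(X,\{\neg y_i,\neg\hat y_i\}),\qquad\quad(X,C),
\]
where $1\le i\le k$ and $C$ ranges over the clauses of $\Psi$. Then $m\ge3$, and we take $C_1=\{y_1,\hat y_1\}$. A \emph{strategy} is an operator $G\colon\Int(X)\to\Int(Y)$ such that $\alpha\cup G(\alpha)$ meets $C_j$ whenever $\alpha\in\Int(X)$ is total on $D_j$.

\begin{lemma}\label{lem:strategy}
The formula $\Psi$ is true iff there is a strategy.
\end{lemma}
\begin{proof}
Given the functions $f_i$, define $G(\alpha)$ as follows. For each $i$ such that $\alpha$ is total on $E_i$, it contains $y_i$ and $\neg\hat y_i$ if $f_i(\alpha|_{E_i})=y_i$, and it contains $\neg y_i$ and $\hat y_i$ otherwise. It contains nothing else. This is a strategy.

Given a strategy $G$ and a total $\beta\in\Int(E_i)$, put $f_i(\beta)=y_i$ if $y_i\in G(\beta)$, and $f_i(\beta)=\neg y_i$ otherwise. Let $\alpha$ be total on $X$ and $\beta=\alpha|_{E_i}$, so that $G(\beta)\subseteq G(\alpha)$. If $\neg y_i\in G(\alpha)$, then $y_i\notin G(\beta)$ and $f_i(\beta)=\neg y_i$. If $y_i\in G(\alpha)$, then $\neg\hat y_i\in G(\alpha)$ by the second kind of pair. So $\hat y_i\notin G(\beta)$, and the first kind of pair gives $f_i(\beta)=y_i$. Thus every literal over $y_i$ in $G(\alpha)$ equals $f_i(\alpha|_{E_i})$. By the third kind of pair, the functions $f_i$ make $\Psi$ true.\qed
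\end{proof}

We now build a wc-normal program $\PP_\Psi$. Take new atoms $s_1,\dots,s_m$, $z$ and $t$. Put $V=X\cup\{s_1,\dots,s_m\}$, take a new \emph{twin} $v'$ for each $v\in V$, and let $W$ consist of $V$ and all twins. For a literal $L$ over $W$, we write $L'$ for the literal of the same sign over the other atom of its pair. Let
\[
B_j=\co{C_j}\cup\{\neg s_i\mid i\ne j\}\qquad(1\le j\le m).
\]
The rules of $\PP_\Psi$ are
\begin{align}
&v\leftarrow v'\qquad\quad v'\leftarrow v&&(v\in V),\label{eq:twins}\\
&z\leftarrow B_j&&(1\le j\le m),\\
&t\leftarrow\neg z\qquad\quad t\leftarrow\neg s_1\wedge\dots\wedge\neg s_m,\\
&t\leftarrow x\wedge\neg x'\wedge\textstyle\bigwedge_{j\,:\,x\notin D_j}\neg s_j&&(x\in X).
\end{align}
The atoms in $Y$ are undefined. Let $\QQ_\Psi=\dc{\PP_\Psi}\cup\{t\}$, and write $\Phi$ for $\Phi_{\PP_\Psi}$.

Call $I$ \emph{balanced} if it contains $L'$ for each of its literals $L$ over $W$. Call $I$ \emph{critical} if $I\models\neg\delta_t$. Let $\sigma(I)=\{j\mid s_j\in I\}$. By inspection of the bodies of $t$, a balanced $I$ is critical iff
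\begin{equation}\label{eq:critical}
z\in I,\qquad\sigma(I)\ne\emptyset,\qquad\text{and $I$ is total on }\textstyle\bigcap_{j\in\sigma(I)}D_j .
\end{equation}
By~\eqref{eq:phi}, an interpretation $I$ is closed under $\QQ_\Psi$ iff
\begin{equation}\label{eq:closed}
t\in I,\qquad I\text{ is balanced},\qquad\Phi(I)|_{\{z\}}\subseteq I,\qquad\text{and $I$ is not critical.}
\end{equation}

\begin{lemma}\label{lem:complete}
If there is a strategy, then $\QQ_\Psi$ has a generator.
\end{lemma}
\begin{proof}
Given a strategy $G$, define
\[
F(I)=\{t\}\ \cup\ \Phi(I)|_{W\cup\{z\}}\ \cup\ \begin{cases}G(I|_X)&\text{if $I$ is critical,}\\ \emptyset&\text{otherwise.}\end{cases}
\]
The three parts are over disjoint sets of atoms, and being critical is persistent. So $F$ is an operator. By~\eqref{eq:closed}, the closed interpretations are exactly the prefixed points of $F$ that are not critical. It remains to show that no prefixed point is critical.

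Suppose that $I$ is critical and $F(I)\subseteq I$. Then $I$ is balanced, so~\eqref{eq:critical} holds. We claim that every $B_j$ is false in $I$. If $\sigma(I)$ contains some $i\ne j$, this is clear. Otherwise, $\sigma(I)=\{j\}$, and $I$ is total on $D_j$. Then $I|_X\cup G(I|_X)$ meets $C_j$ and is contained in $I$, so $B_j$ is false again. The claim gives $\neg z\in F(I)\subseteq I$, which contradicts $z\in I$.\qed
\end{proof}

For the converse, we have to exclude every other way of dealing with critical interpretations. This is the purpose of the twins.

\begin{lemma}\label{lem:sound}
If $\QQ_\Psi$ has a generator, then there is a strategy.
\end{lemma}
\begin{proof}
Let $F$ be a generator. For an interpretation $B$ without twins, let $B^*$ be obtained by adding $L'$ for each $L\in B|_V$. We first apply Lemma~\ref{lem:force} three times.

(a) \emph{We have $t\in F(\emptyset)$.} In $\{t\}$, all $B_j$ are unknown. So $\{t\}$ is closed by~\eqref{eq:critical} and~\eqref{eq:closed}, while $\emptyset$ is not.

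(b) \emph{For each literal $L$ over $W$, we have $L\in F(\{t,L'\})$.} The interpretation $\{t,L'\}$ is not balanced, so it suffices to show that $\{t,L,L'\}$ is closed. It is balanced and not critical. No $B_j$ is true in it, since $B_j$ contains at least $m-1\ge2$ literals over $V$. Some $B_j$ is not false in it: take $B_j$ if $s_j\in\{L,L'\}$, and $B_1$ if there is no such $j$. So $\delta_z$ is unknown, and~\eqref{eq:closed} holds.

(c) \emph{For each $j$, we have $z\in F(\{t\}\cup B_j^*)$.} This interpretation is not closed, as it makes $\delta_z$ true and lacks $z$. After adding $z$, it is still balanced, and it is not critical because it contains no $s_i$. So it becomes closed.

For $\alpha\in\Int(X)$ and $N\subseteq\{1,\dots,m\}$, put
\[
I(\alpha,N)=\{t,z\}\cup(\alpha\cup\{s_j\mid j\in N\})^* .
\]
By Lemma~\ref{lem:sat}, the map $G(\alpha)=\sat^F_Y(I(\alpha,\{1,\dots,m\}))$ is an operator. To see that it is a strategy, let $\alpha$ be total on $D_j$, and put
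\[
J=\sat^F_Y(I(\alpha,\{j\})),\qquad\qquad I=I(\alpha,\{j\})\cup J .
\]
Then $J\subseteq G(\alpha)$. The interpretation $I$ is balanced and, by~\eqref{eq:critical}, critical. So it is not closed, and there is a literal $L\in F(I)\setminus I$.

The literal $L$ is not over $Y$, because $F(I)|_Y=J$. It is neither $t$ nor $z$, which belong to $I$, and it is not $\neg t$, by~(a). Suppose that $L$ is over $W$. As $I$ is balanced and $L\notin I$, we have $L'\notin I$. So $I$ is compatible with $\{t,\co{L'}\}$. But $\co L\in F(\{t,\co{L'}\})$ by~(b), which contradicts~\eqref{eq:compat}. Hence, $L=\neg z$.

By~(c) and~\eqref{eq:compat}, $I$ is incompatible with $\{t\}\cup B_j^*$. As $I$ is balanced and contains $t$, it is incompatible with $B_j$. It contains no $s_i$ with $i\ne j$, so it meets $C_j$. Finally, $I|_{X\cup Y}=\alpha\cup J\subseteq\alpha\cup G(\alpha)$, and therefore $\alpha\cup G(\alpha)$ meets $C_j$.\qed
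\end{proof}

Lemmas~\ref{lem:strategy}, \ref{lem:complete} and~\ref{lem:sound} together yield the main result.

\begin{theorem}\label{th:nexp}
For basic programs, wc-definability is NEXP-complete. It remains NEXP-complete for each of the following two kinds of input:
\begin{enumerate}
\item programs $\dc\PP\cup\{t\}$, where $\PP$ is wc-normal and $t$ is an atom;
\item programs $\dc{\PP_1}\cup\dc{\PP_2}$, where $\PP_1$ and $\PP_2$ are wc-normal and each is acyclic.
\end{enumerate}
\end{theorem}
\begin{proof}
For a program over $n$ atoms, guess a map $F\colon\Int(\At)\to\Int(\At)$ as a table with $3^n$ entries. In exponential time, check that $F$ is monotone and that its prefixed points are the closed interpretations. This shows membership in NEXP.

The program $\PP_\Psi$ is computable from $\Psi$ in polynomial time. By the three lemmas, $\Psi$ is true iff $\QQ_\Psi$ is wc-definable. This proves hardness for the first kind of input. For the second kind, let $\PP_2$ consist of $t\leftarrow\top$ and the rules $v'\leftarrow v$ from~\eqref{eq:twins}, and let $\PP_1=\PP_\Psi\setminus\PP_2$. Both are acyclic. The program $\dc{\PP_1}\cup\dc{\PP_2}$ differs from $\QQ_\Psi$ only by the rule $\neg t\leftarrow\neg\top$, whose body is never true.\qed
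\end{proof}

The hardness does not come from the answer set of $\QQ_\Psi$, which is always $\{t\}$. Moreover, the total interpretation that makes $z$ false and all other atoms true is closed under $\QQ_\Psi$. So Proposition~\ref{prop:acyclic} fails as soon as the cycles of length two in~\eqref{eq:twins} are admitted.

\begin{corollary}\label{cor:noclosure}
For basic programs, wc-definability is neither in NP nor in coNP.
\end{corollary}
\begin{proof}
Membership in NP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem~\cite{sfm78}. Membership in coNP would give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$, hence $\mathrm{NP}=\mathrm{coNP}$, and the same contradiction.\qed
\end{proof}

In particular, wc-definability is not equivalent to any condition which says that all tuples of polynomially many interpretations pass a polynomial-time test, even if the test may inspect the program. The closure conditions mentioned in the introduction are of this form.

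\section{Conclusions and Future Work}

Among finite basic programs, the definition completions of wc-normal programs are, up to strong equivalence, those whose rules can be rearranged so that opposite conclusions never have compatible reasons. For bodies with one literal, the existence of such a rearrangement is decided by two conditions on triples of literals. With two literals the problem is NP-complete. With nested bodies it is NEXP-complete, even for a definition completion extended by one fact. Thus combining a WCS program with other ASP rules is easy, but deciding whether the result can again be written as a WCS program is provably intractable.

Two questions remain open. The first concerns programs $\dc\PP\cup O$ with a single acyclic $\PP$. Proposition~\ref{prop:acyclic} settles the case in which the observations are consistent with a two-valued model of the weak completion, and we do not know the exact complexity without this assumption. The second concerns the rules that may be used. The programs obtained from Lemma~\ref{lem:reiter} let an atom support itself, as in~\eqref{eq:intro}. For cognitive modelling, it would be useful to know the image of the definition completion when such rules are forbidden.

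\end{document}
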